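\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{remark}[proposition]{Remark}
\newcommand{\F}{\mathcal{F}}

\begin{document}

\title{The Price of Oblivious Power at the Free-Space Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the physical (SINR) model of wireless interference, a power assignment is \emph{oblivious} if the power of a link is a function of its length. When the path-loss exponent $\alpha$ exceeds the dimension, oblivious power is known to come within a factor $O(\log\log\Delta)$ of unrestricted power control, where $\Delta$ is the ratio of the extreme link lengths. We treat the boundary case, in which $\alpha$ equals the dimension of a Euclidean space. In the plane this is the free-space exponent $\alpha=2$. The SINR threshold is a constant $\beta\ge 3^\alpha$, and power is not capped.

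For every oblivious assignment we construct at most $n$ links, with $\Delta\le n$, that fit in one slot with power control but need $\Omega(\sqrt{\log n})$ slots under that assignment. If the assignment is sub-linear, meaning that longer links never receive stronger signals, the bound is $\Omega(\sqrt{\log n\log\log n})$. The latter is tight: a sub-linear assignment tuned to $n$ loses only a factor $O(\sqrt{\log n\log\log n}+\log\log\Delta)$, improving on $O(\log n\cdot\log\log\Delta)$. The same bounds hold for weighted capacity and for bidirectional links.
\end{abstract}

\section{Introduction}

How much does a wireless network lose if each sender sets its power knowing only the distance to its receiver? We are given $n$ links, each a sender and a receiver, and wish to divide them into few time slots so that within a slot every signal dominates the interference. The \emph{price} of an oblivious power assignment is the worst ratio between the shortest schedule that uses it and the shortest schedule with arbitrary powers.

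Halld\'orsson \cite{H} showed that mean power has price $O(\log n\cdot\log\log\Delta)$, and that every well-behaved assignment has price $\Omega(\log\log\Delta)$. He asked whether the factor $\log n$ can be removed. His upper bound assumes a \emph{fading} metric, one whose dimension is strictly less than the path-loss exponent $\alpha$, and he remarked that his main geometric lemma fails in the plane at $\alpha=2$. Under the fading assumption, Halld\'orsson and Tonoyan \cite{HTb} later removed the factor.

The excluded case $\alpha=2$ is the inverse-square law of propagation in free space. Here the interference from a regular grid diverges only logarithmically, so one might expect the fading results to survive nearly intact. We show that they do not. When $\Delta$ is polynomial in $n$, the price of the best oblivious assignment jumps from $O(\log\log n)$ to $(\log n)^{1/2+o(1)}$.

\subsection{Our Contributions}

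Let the links lie in $\mathbb{R}^m$, with $\alpha=m$, a fixed threshold $\beta\ge3^\alpha$, and no cap on power. Put $h=\min\{\log n,\log\Delta\}$.

Our main result (Theorem \ref{thm:lower}) is that every oblivious assignment has price
\[ \Omega(\sqrt h+\log\log n). \]
No regularity is required of the power function, and it may be chosen with knowledge of $n$ and $\Delta$. For sub-linear assignments, a standard class that contains uniform, mean and linear power, the bound rises to
\[ \Omega(\sqrt{h\log h}+\log\log n). \]
Thus the dependence on $n$ cannot be removed in free space. The bounds already hold for weighted capacity, the problem of finding a heaviest set of links for one slot. This separates it from unweighted capacity, whose price is $O(\log\log\Delta)$ in every metric \cite{HHMW}.

We complement this with a sub-linear assignment, tuned to $n$ and $\Delta$, of price
\[ O(\sqrt{h\log h}+\log\log n+\log\log\Delta) \]
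(Theorem \ref{thm:upper}). This determines the best price of a sub-linear assignment up to a constant factor whenever $\log\log\Delta\le\sqrt{\log n}$. For arbitrary assignments in that range, a gap of $O(\sqrt{\log h})$ remains. The upper bound is an explicit rule for splitting a given feasible slot. We do not address the computation of optimal schedules.

The square root comes from a dilemma. Suppose a power function gives many length classes the same received signal strength. Then links from those classes can be nested so that all pairs conflict. Suppose instead that it produces many different signal strengths. At $\alpha=m$ a dense field of links is heard at full strength, up to small factors, across its whole diameter, so each field drowns out the weaker ones. With $h$ length classes, one of the two counts is at least $\sqrt h$.

\subsection{Related Work}

Worst-case scheduling in the SINR model goes back to Moscibroda and Wattenhofer \cite{MW}. Fangh\"anel et al.\ \cite{FKRV} introduced the bidirectional variant. They also showed that for unidirectional links every oblivious assignment can lose a factor $\Omega(n)$, provided that $\Delta$ is unrestricted. In terms of $\Delta$, such constructions give $\Omega(\log\log\Delta)$ \cite{H}.

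The closest work is that of Halld\'orsson and Tonoyan \cite{HTb}, which builds on their conflict graphs \cite{HTa}. In doubling dimension $m<\alpha$, they prove price $O(\log\log\Delta)$ for scheduling and weighted capacity with the powers $\ell^{\tau\alpha}$, $m/\alpha<\tau<1$. They also show that other values of $\tau$ fail. Their interval is empty when $\alpha=m$.

For arbitrary metrics and exponents, Halld\'orsson, Holzer, Mitra and Wattenhofer \cite{HHMW} obtained price $O(\log\log\Delta)$ for unweighted capacity, and hence $O(\log n\cdot\log\log\Delta)$ for scheduling. To our knowledge this is the best published scheduling bound for $\alpha=2$ in the plane. Halld\'orsson and Mitra \cite{HM} constructed equal-length links, in a general metric, on which oblivious power loses $\Omega(\log n)$. By Theorem \ref{thm:upper}, no such example exists in the plane at $\alpha=2$. We know of no earlier lower bound there that exceeds $\log\log n$ for all oblivious assignments when $\Delta$ is polynomial in $n$.

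Our upper bound borrows several ideas. Exclusion radii of the form $\ell_{\rm long}^{1-\delta}\ell_{\rm short}^{\delta}$ are from \cite{HTa,HTb}. Grouping lengths by powers of $n$ is from \cite{HM}, and the count of conflicts between groups adapts the doubly exponential growth argument of \cite{H}. Lemma \ref{lem:exp} is an inequality of John--Nirenberg type. Lemma \ref{lem:super} is a relative of the bound of Frazier, Nazarov and Verbitsky \cite[Theorem 3.1]{FNV} on a Neumann series by the exponential of a potential. We prove the versions that we need.

\section{Notation and Preliminaries}

Throughout, the space is $\mathbb{R}^m$ for a fixed $m\ge1$, and $\alpha=m$. As in \cite{H}, we fix $\beta\ge3^\alpha$ and omit noise, which can be overcome by scaling all powers. Implied constants depend only on $m$ and $\beta$. We write $\lg$ for the binary logarithm and $\log x=\max\{1,\lg x\}$. We assume $n\ge2$.

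A link $v$ has sender $s_v$, receiver $r_v$ and length $\ell_v=|s_v-r_v|$. Let $d_{wv}=|s_w-r_v|$. Under positive powers $P$, the \emph{signal} of $v$ is $P_v/\ell_v^\alpha$, and the \emph{interference} of $w$ on $v$ is $P_w/d_{wv}^\alpha$. The ratio of interference to signal is the \emph{affectance}
\[ a_w(v)=\frac{P_w}{P_v}\Big(\frac{\ell_v}{d_{wv}}\Big)^{\alpha}. \]
A linkset $S$ is \emph{feasible} if there are powers under which $\sum_{w\in S\setminus\{v\}}a_w(v)\le1/\beta$ for all $v\in S$.

An oblivious assignment is any function $\phi:(0,\infty)\to(0,\infty)$. A linkset is \emph{$\phi$-feasible} if the powers $P_v=\phi(\ell_v)$ witness its feasibility. Following \cite{HM}, $\phi$ is \emph{sub-linear} if $\phi(\ell)/\ell^\alpha$ is non-increasing.

The price $\rho_\phi(n,\Delta)$ is the least $t$ such that every feasible set of at most $n$ links, with lengths in $[1,\Delta]$, splits into $t$ sets that are $\phi$-feasible. Applying this to each slot of an optimal schedule shows that $\rho_\phi$ is the worst-case ratio for scheduling. It also bounds the ratio for weighted capacity from above.

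\begin{lemma}[Signal strengthening \cite{HW}]\label{lem:strength}
If every link of $S$ has total affectance at most $a$ under given powers, then $S$ splits into $\lceil2a\beta\rceil^2$ sets that are feasible under those powers.
\end{lemma}
\begin{proof}
Scan the links, placing each in that one of $\lceil2a\beta\rceil$ classes which affects it least so far. This affectance is at most $1/(2\beta)$. Then split each class in the same way, scanning in reverse order.
\end{proof}

\begin{lemma}\label{lem:sep}
If $v\ne w$ belong to a feasible set, then each endpoint of $v$ is at distance at least $2\min\{\ell_v,\ell_w\}$ from each endpoint of $w$.
\end{lemma}
\begin{proof}
As observed in \cite{H}, multiplying the two affectances gives $d_{vw}d_{wv}\ge9\ell_v\ell_w$. Let $\ell_w\le\ell_v$, and suppose two endpoints are closer than $2\ell_w$. If both are senders or both are receivers, then $d_{vw}d_{wv}<3\ell_w\cdot3\ell_v$. Otherwise $d_{vw}d_{wv}<2\ell_w\cdot4\ell_v$.
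\end{proof}

We shall use a symmetric substitute for interference. A \emph{disc} $x$ has a center $c_x$, a radius $z_x>0$ and a \emph{mass} $\mu_x=z_x^\alpha$. Put
\[ D(x,y)=|c_x-c_y|+z_x+z_y, \]
also when $x=y$. This function satisfies the triangle inequality. A finite family $X$ of discs has total mass $\mu(X)$ and \emph{potential}
\[ V_X(x)=\sum_{y\in X}\mu_yD(x,y)^{-\alpha}. \]
We identify a link $v$ with the disc of center $s_v$ and radius $\ell_v$. Note that $d_{wv}\le D(v,w)$.

\begin{lemma}\label{lem:max}
If $V_X(y)\le a$ for all $y\in X$, then $V_X(x)\le2^\alpha a$ for every disc $x$.
\end{lemma}
\begin{proof}
If $y\in X$ minimizes $D(x,y)$, then $D(y,w)\le2D(x,w)$ for all $w\in X$.
\end{proof}

\section{Scheduling Using Nearly Linear Power}

In this section we prove the upper bound. The constructions in Section \ref{sec:constr} can be read independently of it.

We use the power $\ell^{\alpha-\epsilon}$ for a small $\epsilon$. Roughly, a link $v$ goes in the slot whose number is the potential at $v$ plus a constant times $\epsilon\lg\ell_v$. Section \ref{sec:light} proves the inequality behind this rule. Section \ref{sec:shrink} bounds the potentials, and Section \ref{sec:rule} gives the rule itself. Section \ref{sec:arb} treats large $\Delta$.

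\subsection{Light Families}\label{sec:light}

\begin{definition}
A finite family $\F$ of discs is \emph{$\kappa$-light} if every $X\subseteq\F$ satisfies
\[ \sum_{x,y\in X}\mu_x\mu_yD(x,y)^{-\alpha}\le\kappa\,\mu(X). \]
\end{definition}

In this subsection, implied constants may also depend on $\kappa$.

\begin{lemma}\label{lem:energy}
Let $S$ be feasible, and let $0\le\nu_v\le\mu_v$ for $v\in S$. Then
\[ \sum_{v,w\in S}\nu_v\nu_wD(v,w)^{-\alpha}\le\sum_{v\in S}\nu_v. \]
In particular, $S$ is $1$-light.
\end{lemma}
\begin{proof}
Let $u_v$ be the signals under feasible powers. Including the term $w=v$, we have
$\sum_w\mu_wu_wD(v,w)^{-\alpha}\le(1/\beta+2^{-\alpha})u_v\le u_v$.
By symmetry and $u_w/u_v+u_v/u_w\ge2$, the sum in the statement is at most
\[ \sum_v\frac{\nu_v}{u_v}\sum_w\nu_wu_wD(v,w)^{-\alpha}\le\sum_v\nu_v. \qedhere \]
\end{proof}

The next lemma is where the dimension enters.

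\begin{lemma}\label{lem:density}
Let $X$ be $\kappa$-light, with centers in a ball of radius $R$ and with radii at most $r\le R$. Then $\mu(X)=O\big(R^\alpha/(1+\lg(R/r))\big)$.
\end{lemma}
\begin{proof}
Enclose the ball in a cube of side $2R$. For each integer $0\le i\le\lg(R/r)$, cut the cube into $2^{mi}$ equal subcubes. Let $E_i$ be the sum of $\mu_x\mu_y$ over ordered pairs with centers in a common subcube. By Cauchy--Schwarz, $E_i\ge2^{-mi}\mu(X)^2$. Each such pair has $D(x,y)=O(2^{-i}R)$. Summing a geometric series for each pair gives
\[ \sum_i(2^{-i}R)^{-\alpha}E_i=O(1)\sum_{x,y\in X}\mu_x\mu_yD(x,y)^{-\alpha}=O(\mu(X)). \]
Since $\alpha=m$, every term on the left is at least $\mu(X)^2/R^\alpha$.
\end{proof}

\begin{lemma}\label{lem:exp}
Let $X$ be $\kappa$-light and let $\lambda_0=2^{-\alpha-2}/\kappa$. Then $\sum_{x\in X}\mu_x2^{\lambda_0V_X(x)}\le5\mu(X)$.
\end{lemma}
\begin{proof}
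Let $X_0=X$ and $X_{i+1}=\{x\in X_i:V_{X_i}(x)>2\kappa\}$. Lightness gives $\mu(X_{i+1})\le\mu(X_i)/2$. The layer $Y_i=X_i\setminus X_{i+1}$ has potential at most $2\kappa$ on itself, and so at most $2^{\alpha+1}\kappa$ everywhere, by Lemma \ref{lem:max}. For $x\in Y_i$ it follows that
\[ V_X(x)=\sum_{k<i}V_{Y_k}(x)+V_{X_i}(x)\le(i+1)2^{\alpha+1}\kappa. \]
The sum in question is therefore at most $\mu(X)\sum_{i\ge0}2^{-i}2^{(i+1)/2}\le5\mu(X)$.
\end{proof}

Fix $A=6\sqrt m+2$. For $x,y\in\F$, let $b(x,y)$ be the number of discs $w\in\F$ with
\[ z_w\le D(x,y)\qquad\text{and}\qquad D(y,w)\le Az_w. \]
These are the discs that are close to $y$ and no larger than the distance from $y$ to $x$.

\begin{lemma}\label{lem:super}
There is a $\lambda>0$, depending only on $m$ and $\kappa$, such that for every $\kappa$-light $\F$ and every $x\in\F$,
\[ \sum_{y\in\F}\mu_yD(x,y)^{-\alpha}\,2^{\lambda(V_\F(y)+b(x,y))}=O\big(2^{\lambda V_\F(x)}\big). \]
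\end{lemma}
\begin{proof}
Let $Q=A+1$ and $\lambda=\lambda_0/(1+A^\alpha)$. For integers $k$, put
\[ X_k=\{w\in\F:D(x,w)\le Q^k\},\qquad W_k=V_{\F\setminus X_k}(x). \]
The sequence $W_k$ is non-increasing, from $V_\F(x)$ down to $0$. By Lemma \ref{lem:density}, $\mu(X_k)=O(Q^{k\alpha})$.

Let $y\in X_k$. Each disc counted by $b(x,y)$ lies in $X_{k+1}$ and contributes at least $A^{-\alpha}$ to the potential at $y$. Thus $b(x,y)\le A^\alpha V_{X_{k+1}}(y)$. For $w\in X_j\setminus X_{j-1}$ with $j>k+1$, we have $D(y,w)\ge D(x,w)-Q^k$, and so
\[ D(y,w)^{-\alpha}\le D(x,w)^{-\alpha}+O(Q^{k-j}Q^{-j\alpha}). \]
Weighted by mass, these error terms sum to $O(1)$. Hence
\[ V_\F(y)+b(x,y)\le(1+A^\alpha)V_{X_{k+1}}(y)+W_{k+1}+O(1). \]

Apply Lemma \ref{lem:exp} to $X_{k+1}$. The discs $y\in X_k\setminus X_{k-1}$ contribute $O(Q^{-k\alpha}\mu(X_{k+1})2^{\lambda W_{k+1}})$ to the sum in the statement. Finally,
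\begin{align*}
\sum_kQ^{-k\alpha}\mu(X_k)2^{\lambda W_k}
&\le O(1)\sum_jQ^{-j\alpha}\mu(X_j\setminus X_{j-1})2^{\lambda W_j}\\
&\le O(1)\sum_j(W_{j-1}-W_j)2^{\lambda W_j}
\ \le\ O(1)\int_0^{V_\F(x)}2^{\lambda t}\,dt. \qedhere
\end{align*}
\end{proof}

\subsection{Shrinking the Long Links}\label{sec:shrink}

Let $S$ be a feasible set of at most $n$ links with lengths in $[1,\Delta]$. Let $0<\epsilon\le1/2$ and $\delta=\epsilon/(2\alpha)$. No implied constant below depends on $\epsilon$.

Under the power $\ell^{\alpha-\epsilon}$, a long link looks smaller to a short link than it would under linear power. To model this at a scale $L\ge1$, put
\[ z_v=\min\{\ell_v,\ \ell_v^{1-\delta}L^\delta\}. \]
Let $\F(L)$ contain two discs of radius $z_v$ for each $v\in S$, one centered at each endpoint.

Consider the discs of $\F(L)$ that are centered in a given ball of radius $R=2^tL$ and come from links of length at most $R$. We claim that their mass is
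\begin{equation}\label{eq:mass}
O(R^\alpha\psi(t)),\qquad\text{where }\
\psi(t)=\begin{cases}1,&t<0,\\ (1+t)^{-1}+2^{-\epsilon t/4},&t\ge0.\end{cases}
\end{equation}
Indeed, these links have senders in a ball of radius $2R$. By Lemma \ref{lem:density}, their mass is $O(R^\alpha)$ before shrinking. If $t\ge0$, the same lemma shows that those of length at most $2^{t/2}L$ have mass $O(R^\alpha/(1+t))$. Shrinking multiplies the mass of the others by at most $2^{-\epsilon t/4}$.

\begin{lemma}\label{lem:shrunk}
The family $\F(L)$ is $O(1)$-light.
\end{lemma}
\begin{proof}
Let $X\subseteq\F(L)$. Let $x,y\in X$ come from links $v,w$ with $\ell_w\le\ell_v$. Call the pair \emph{far} if $|c_x-c_y|>\ell_v$. For a far pair,
$D(v,w)\le|c_x-c_y|+4\ell_v\le5D(x,y)$.
Apply Lemma \ref{lem:energy} with $\nu_v=z_v^\alpha$ if $v$ has a disc in $X$, and $\nu_v=0$ otherwise. It shows that the far pairs contribute $O(\mu(X))$.

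For the other pairs it suffices to fix $x$ and show that $\sum_y\mu_yD(x,y)^{-\alpha}=O(1)$. The two discs of $v$ contribute at most $2$. For $w\ne v$, Lemma \ref{lem:sep} gives $\ell_w\le|c_x-c_y|$. Group these discs $y$ by the least $i\ge0$ with $|c_x-c_y|\le2^iz_v$. In group $i$ we have $D(x,y)\ge2^{i-1}z_v$, and (\ref{eq:mass}) applies with $R=2^iz_v$.

If $\ell_v\le L$, there is one group, and it contributes $O(1)$. Otherwise write $\ell_v=2^YL$ with $Y>0$. There are at most $\delta Y+2$ groups, and $z_v\ge2^{Y/2}L$. The total is $O((\delta Y+2)\psi(Y/2))$, which is $O(1)$ because $\delta\le\epsilon\le1$.
\end{proof}

\begin{lemma}\label{lem:potential}
If $v\in S$ and $2^{-1/\epsilon}L\le\ell_v\le L$, then
\[ V_{\F(L)}(v)=O(\epsilon^{-1}\log\log\Delta+\log\log n). \]
\end{lemma}
\begin{proof}
First consider the discs $y$ whose link has length at most $D(v,y)$. Those with $D(v,y)\ge n\Delta$ contribute at most $2$ in total. By (\ref{eq:mass}), those with $2^{t-1}L<D(v,y)\le2^tL$ contribute $O(\psi(t))$. Summing over the integers $-1/\epsilon\le t\le\lg(n\Delta)+1$ gives $O(1/\epsilon+\log\log(n\Delta))$.

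Each remaining disc has been shrunk, so its link is longer than $L$. List the lengths of these links in non-decreasing order as $\ell_i=2^{Y_i}L$, and let $z_i$ be the corresponding radii. Let $d_i$ be the distance from $s_v$ to the nearer endpoint of link $i$. Then $d_i<\ell_i$, and the link contributes at most $2\min\{1,(z_i/d_i)^\alpha\}$. By Lemma \ref{lem:sep} and a volume argument, each unit interval contains $O(1)$ of the $Y_i$. That lemma also gives $d_i\ge2\ell_{i-1}-d_{i-1}>\ell_{i-1}$ for $i\ge2$.

If $Y_{i-1}\ge(1-\delta/2)Y_i$, then $(z_i/d_i)^\alpha\le2^{-\epsilon Y_i/4}$. These terms sum to $O(1/\epsilon)$. At every other index $i\ge2$, the sequence grows by a factor of at least $1+\delta/2$. Only $O(1)$ of its terms are below $1$, and none exceeds $\lg\Delta$. So there are $O(\epsilon^{-1}\log\log\Delta)$ such indices.
\end{proof}

\subsection{Assigning the Slots}\label{sec:rule}

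Let $j(v)=\lceil\epsilon\lg\ell_v\rceil$ and $\F_j=\F(2^{j/\epsilon})$. A link $w$ with $j(w)\le j$ is not shrunk, so it is itself a disc of $\F_j$. The potential $V_{\F_j}(w)$ is non-decreasing in $j$, since each of its terms increases with the radius of the disc. By Lemma \ref{lem:shrunk}, Lemma \ref{lem:super} applies to all the $\F_j$ with a single constant $\lambda$.

Short links must avoid the endpoints of long ones, so we give each disc an exclusion zone. For a disc $y$, let $k=\lfloor\lg z_y\rfloor$. Its \emph{zone} $Z(y)$ is the smallest closed axis-parallel box that contains $c_y+[-4\cdot2^k,4\cdot2^k]^m$ and has all its facets at odd multiples of $2^k$. This alignment keeps the boundaries of zones of different sizes apart. The zone lies inside $c_y+[-6\cdot2^k,6\cdot2^k]^m$. Hence it contains the ball of radius $2z_y$ about $c_y$, and lies in the ball of radius $6\sqrt m\,z_y$. For a fixed center, the zones are nested as $z_y$ grows.

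Process the links in order of non-increasing length. An earlier link $o$ \emph{blocks} $w$ if $s_w\in Z(y)$ for one of the two discs $y$ of $o$ in $\F_{j(w)}$. Let
\[ t_w=\big\lceil 2j(w)/\lambda+V_{\F_{j(w)}}(w)\big\rceil. \]
\emph{Among the slots $1,2,\ldots$ that contain no link blocking $w$, assign $w$ to the $t_w$-th.}

A blocking disc has $z_y\ge\ell_w$, so $D(w,y)\le Az_y$. Thus $w$ has at most $A^\alpha V_{\F_{j(w)}}(w)$ blockers. By Lemma \ref{lem:potential}, the number of slots used is
\begin{equation}\label{eq:slots}
O(\epsilon\log\Delta+\epsilon^{-1}\log\log\Delta+\log\log n).
\end{equation}

\begin{lemma}\label{lem:slot}
Let $X$ be a slot and $v\in X$. Then
\[ \sum_{w\in X:\ j(w)\le j(v)}4^{\,j(v)-j(w)}\mu_wD(v,w)^{-\alpha}=O(1). \]
\end{lemma}
\begin{proof}
Let $\F=\F_{j(v)}$, and fix a link $w$ in the sum. The index of the slot $X$ equals $t_w$ plus the number of lower slots that contain a blocker of $w$. The same holds for $v$. So $t_v-t_w$ is at most the number of links that block $w$ but not $v$. We show that this number is at most $b(v,w)+O(1)$, with $b$ taken in $\F$.

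Let $o$ be such a link. Since zones are nested, $o$ has a disc $y\in\F$ with $s_w\in Z(y)$ and $D(w,y)\le Az_y$. If $z_y\le D(v,w)$, then $y$ is counted by $b(v,w)$.

Suppose instead that $z_y>D(v,w)$. Then $\ell_o>\ell_v$, so $o$ precedes $v$, and hence $s_v\notin Z(y)$. In some coordinate, the interval between $s_v$ and $s_w$ therefore contains an odd multiple of $2^k$, where
\[ k=\lfloor\lg z_y\rfloor\ \ge\ k_0:=\lfloor\lg D(v,w)\rfloor. \]
This interval is shorter than $2^{k_0+1}$. It contains at most two multiples of $2^{k_0}$, and each of them is an odd multiple of at most one power of two. So $k$ takes at most $2m$ values. For each value, the discs $y$ have radius $\Theta(2^k)$ and centers within $O(2^k)$ of $s_w$. By Lemma \ref{lem:density}, there are $O(1)$ of them.

We have shown that $t_v-t_w\le b(v,w)+O(1)$. Since $V_{\F_{j(w)}}(w)\le V_\F(w)$, this gives
\[ 2(j(v)-j(w))\le\lambda\big(V_\F(w)+b(v,w)-V_\F(v)\big)+O(1). \]
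Exponentiate, and apply Lemma \ref{lem:super} with $x=v$.
\end{proof}

\begin{proposition}\label{prop:eps}
For $0<\epsilon\le1/2$, the price of $\phi(\ell)=\ell^{\alpha-\epsilon}$ is at most (\ref{eq:slots}).
\end{proposition}
\begin{proof}
Let $o$ and $w$ share a slot, with $o$ earlier, and let $k=j(o)-j(w)$. The discs of $o$ in $\F_{j(w)}$ have radius $z\ge\max\{\ell_w,\,2^{-k/(2\alpha)}\ell_o\}$. As $o$ does not block $w$, both its endpoints are farther than $2z$ from $s_w$. Any distance $d$ between an endpoint of $o$ and an endpoint of $w$ therefore exceeds $z$, and
\[ D(o,w)\le d+4\ell_o\le5\cdot2^{k/(2\alpha)}d. \]
Hence, for any two distinct links $v,w$ in a slot,
\[ a_w(v)=\Big(\frac{\ell_v}{\ell_w}\Big)^{\epsilon}\frac{\mu_w}{d_{wv}^\alpha}
\le O(1)\cdot2^{\,j(v)-j(w)+|j(v)-j(w)|/2}\,\mu_wD(v,w)^{-\alpha}. \]

Fix $v$. By Lemma \ref{lem:slot}, the terms with $j(w)\le j(v)$ sum to $O(1)$. Now take $k\ge1$, and consider the links of the slot with $j(w)=j(v)+k$. By the same lemma, they have potential $O(1)$ on themselves. By Lemma \ref{lem:max}, they have potential $O(1)$ at $v$, so they affect $v$ by $O(2^{-k/2})$. The total affectance on $v$ is thus $O(1)$, and Lemma \ref{lem:strength} completes the proof.
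\end{proof}

\subsection{Arbitrary Link Lengths}\label{sec:arb}

When $\Delta$ is large, we use a function that is nearly linear over ranges of ratio $n$ and follows mean power on a larger scale.

\begin{theorem}\label{thm:upper}
Let $\alpha=m$ and $h=\min\{\log n,\log\Delta\}$. For all $n$ and $\Delta$ there is a sub-linear $\phi$ with
\[ \rho_\phi(n,\Delta)=O(\sqrt{h\log h}+\log\log n+\log\log\Delta). \]
\end{theorem}
\begin{proof}
If $\Delta\le n$, apply Proposition \ref{prop:eps} with $\epsilon=\frac12\sqrt{\log\log\Delta/\log\Delta}$.

It remains to give a function, depending only on $n$, whose price is $O(\sqrt{\log n\log\log n}+\log\log\Delta)$ for every $\Delta$. Let $\epsilon=\frac12\sqrt{\log\log n/\log n}$. Let \emph{group} $i$ consist of the lengths in $[n^i,n^{i+1})$, and on this group set
\[ \phi(\ell)=n^{i\alpha/2}(\ell/n^i)^{\alpha-\epsilon}. \]
Since $\epsilon\le\alpha/2$, this function is sub-linear (though not monotone), and $\ell^{\alpha/2}\le\phi(\ell)\le(n\ell)^{\alpha/2}$.

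Let $S$ be feasible. At the cost of a factor $12$, assume that the indices of its groups agree modulo $12$. Join two links of group $i$ if they have endpoints within distance $n^{i+3}$, and call the connected components \emph{clusters}. A cluster has diameter at most $n^{i+5}$. Links in different clusters of one group affect each other by at most $n^\alpha(n^{i+1}/n^{i+3})^\alpha\le1/n$. By Proposition \ref{prop:eps} and scaling, each cluster splits into $t=O(\sqrt{\log n\log\log n})$ classes that are $\phi$-feasible.

Fix a cluster in group $i$. For a link $o$ of a higher group, let $R_o=n^2\sqrt{\ell_on^i}$, which exceeds the diameter of the cluster. Say that $o$ \emph{threatens} the cluster if an endpoint of $o$ is within $R_o$ of an endpoint in the cluster. If it does not, then $o$ and any link $w$ of the cluster affect each other by at most $n^{\alpha/2}(\sqrt{\ell_o\ell_w}/R_o)^\alpha\le1/n$.

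Suppose two links $o$ and $o'$ threaten the cluster, with $\ell_o\le\ell_{o'}$. Lemma \ref{lem:sep} gives $2\ell_o\le3R_{o'}$. Write $\xi=\ell_o/n^i$ and $\xi'=\ell_{o'}/n^i$, both of which lie in $[n^{12},\Delta]$. Then $\xi'\ge\xi^2/n^6\ge\xi^{3/2}$. So only $O(\log\log\Delta)$ links threaten the cluster.

Process the clusters from the highest group down. Put the $t$ classes of each cluster in distinct slots that contain no link threatening it. This takes $t+O(\log\log\Delta)$ slots. Every link has total affectance at most $1/\beta+1$, and Lemma \ref{lem:strength} applies.
\end{proof}

\section{Constructions}\label{sec:constr}

Fix an arbitrary $\phi$. All our links have length $\ell=16^x$ for an integer $x\ge0$. The \emph{level} of such a link is
\[ g(x)=\lfloor\lg(\ell^\alpha/\phi(\ell))\rfloor. \]
Under $\phi$, a link of level $a$ has signal in $(2^{-a-1},2^{-a}]$.

Call a linkset \emph{nearly feasible} if, under some powers, the total affectance on each link is at most a fixed constant, large enough to cover the constructions below. The \emph{gap} of a weighted linkset is its total weight divided by the largest weight of a $\phi$-feasible subset. By Lemma \ref{lem:strength}, a nearly feasible set of gap $T$ contains a feasible set of gap $\Omega(T)$.

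We show in Section \ref{sec:chain} that a level shared by many lengths yields a large gap. Sections \ref{sec:tile} and \ref{sec:array} show that many distinct levels do too. We repeatedly use the estimate
\begin{equation}\label{eq:grid}
\sum_{u}(1+|u|)^{-m}=\Theta(\log N),
\end{equation}
where $u$ ranges over any $N\times\cdots\times N$ box of integer vectors that contains the origin.

\subsection{Chains}\label{sec:chain}

Let $0\le x_1<\cdots<x_q$ be integers. Put $\ell_i=16^{x_i}$ and $\ell_0=0$. The \emph{chain} on these integers consists of $q$ links of unit weight on the first coordinate axis, with
\[ s_i=\sqrt{\ell_i\ell_{i-1}},\qquad r_i=s_i+\ell_i. \]
It lies in $[0,2\ell_q]$.

\begin{lemma}\label{lem:chain}
The chain is nearly feasible, under powers that total $O(\ell_q^m)$ and give every link a signal of at least $1$. Its gap is $q$ if
\begin{equation}\label{eq:chain}
g(x_i)-g(x_k)\le x_i-x_{i-1}\qquad\text{for all }k<i.
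\end{equation}
\end{lemma}
\begin{proof}
Let $k<i$. The endpoints of link $k$ lie in $[0,\frac54\ell_{i-1}]\subseteq[0,s_i/2]$. Use the powers $P_i=(\ell_i\ell_q)^{\alpha/2}$. Links $i$ and $k$ then affect each other by at most
$(2\sqrt{\ell_i\ell_k}/s_i)^\alpha\le2^\alpha4^{-(i-1-k)}$.
This is summable over either index, and the first claim follows.

Now use $\phi$. Since $d_{ik}\le s_i$, condition (\ref{eq:chain}) gives
\[ a_i(k)\ge2^{g(x_k)-g(x_i)-1}(\ell_i/s_i)^\alpha
\ge2^{-(x_i-x_{i-1})-1}\,4^{\,x_i-x_{i-1}}\ge1. \]
So no two links can share a slot.
\end{proof}

\subsection{Tiles}\label{sec:tile}

We next need hard instances in which every subset of substantial weight also has substantial mass. Such a subset is heard far away.

\begin{definition}
A \emph{tile} of order $q$ and side $R$, where $R$ is a power of two, is a set of at most $R^m$ links of a common level, lying in a cube of side $R$, with weights $\omega_v$ such that:
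\begin{enumerate}
\item[(T1)] under some powers that total $O(R^m)$, every link has signal at least $1$ and total affectance $O(1)$;
\item[(T2)] the total weight is $\Omega(q)$, while each $\phi$-feasible subset has weight $O(1)$;
\item[(T3)] $\omega_v\le2^{O(q)}(\ell_v/R)^m$ for every link $v$.
\end{enumerate}
\end{definition}

By Lemma \ref{lem:chain}, a chain on $q$ consecutive integers of a common level is a tile of order $q$ and side $2\ell_q$. An irregular $\phi$ may have no such runs. We therefore also build tiles from a single length.

\begin{lemma}\label{lem:tile}
For all integers $q\ge1$ and $x\ge0$, there is a tile of order $q$ and side $16^x\cdot2^{O(2^{mq})}$ in which all links have length $16^x$.
\end{lemma}
\begin{proof}
On equal-length links, $\phi$ is uniform power. By scaling, we may therefore take $x=0$. Let
\[ R_0=2,\qquad N_k=2^{2^{mk}},\qquad R_k=8N_kR_{k-1}. \]
Then $2^k$ divides $R_{k-1}$, and $\lg R_k=O(2^{mk})$.

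We define point sets $\Gamma_k\subseteq[0,R_k)^m$, starting from $\Gamma_0=\{0\}$. A \emph{$k$-patch} is a translate of $2^k\mathbb{Z}^m\cap[0,R_{k-1})^m$. Form a cell $[0,8R_{k-1})^m$ with two \emph{pieces}: the set $\Gamma_{k-1}$, and the $k$-patch translated by $2R_{k-1}e_1$. Fill $[0,R_k)^m$ with $N_k^m$ translates of this cell to obtain $\Gamma_k$. Distinct pieces of $\Gamma_k$ are at distance at least $R_{k-1}$.

Each point $s\in\Gamma_q$ is the sender of a link with receiver $s+e_1$. The side of the tile is $R=R_q$. Senders have even coordinates, so every distance between endpoints of two different links is within a factor $2$ of the distance between their senders. A link has \emph{generation} $k$ if it was introduced in a $k$-patch, and generation $0$ if it is a copy of $\Gamma_0$.

\smallskip
\emph{Property (T1).} Give generation $k$ the power $2^{q-k}\ge1$. A $k$-patch has total power $\theta_kR_{k-1}^m$, where $\theta_k=2^{q-k}2^{-mk}$. By induction, a copy of $\Gamma_k$ has total power at most $\theta_kR_k^m$, because
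\[ 8^{-m}(\theta_{k-1}+\theta_k)=8^{-m}(2^{m+1}+1)\theta_k\le\theta_k. \]
In particular, the whole tile has power at most $R^m$.

Take a link of generation $k$. If $k\ge1$, then by (\ref{eq:grid}) its own patch causes interference $O(\theta_k\log R_{k-1})=O(2^{q-k})$. For each $i\ge\max\{k,1\}$, consider the copy of $\Gamma_i$ that contains the link. Each of its pieces has power $O(\theta_iR_{i-1}^m)$. By (\ref{eq:grid}), the pieces not containing the link together cause interference $O(\theta_i\log N_i)=O(2^{q-i})$. The total is $O(2^{q-k})$, as required.

\smallskip
\emph{Property (T3).} Let $B$ be the set of links of generation $0$, and put
\[ \omega_v=\frac1{|B|}\sum_{o\in B}D(o,v)^{-\alpha}. \]
We have $|B|=\prod_{k=1}^qN_k^m=(R/(2\cdot8^q))^m$. By (\ref{eq:grid}), $\omega_v=O(\log R)/|B|\le2^{O(q)}R^{-m}$.

\smallskip
\emph{Property (T2).} The weight of a set $X$ is the average of $V_X(o)$ over $o\in B$. If $X$ is feasible under uniform power, then $V_X\le1/\beta+2^{-\alpha}\le1$ on $X$. Its weight is then at most $2^\alpha$, by Lemma \ref{lem:max}.

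For the total weight, fix $o\in B$ and $1\le k\le q$, and consider the copy of $\Gamma_k$ that contains $o$. The cell at integer offset $u$ from that of $o$ has a $k$-patch of $(R_{k-1}/2^k)^m$ links, all within distance $O((1+|u|)R_{k-1})$ of $o$. By (\ref{eq:grid}), these patches contribute $\Omega(2^{-mk}\log N_k)=\Omega(1)$ to the potential at $o$. Summing over $k$ gives $\Omega(q)$.
\end{proof}

\subsection{Combining Tiles}\label{sec:array}

With power control, tiles of different levels can coexist. Under $\phi$, their gaps add up.

\begin{lemma}\label{lem:array}
There is an integer constant $C$ with the following property. Let $H\ge2$ and $q\ge(\lg H)/(2m)$. Suppose we have $k\le H$ tiles of order $q$ and side $2^{O(H)}$, whose levels differ pairwise by at least $Cq$. Then there is a nearly feasible set of $2^{O(H)}$ links, with the same link lengths, whose gap is $\Omega(kq)$.
\end{lemma}
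\begin{proof}
Let tile $i$ have level $a_i$ and side $R_i$. Put $R=\max_iR_i$ and $N_i=R/R_i$. Form \emph{array} $i$ from $N_i^m$ copies of tile $i$, on a cubic grid of spacing $2HR_i$, and divide its weights by $N_i^m$. The array fits in a cube of side $2HR$. Place these $k$ cubes in a row, at distance $2HR$ from one to the next. The resulting linkset has at most $kR^m=2^{O(H)}$ links and diameter $O(H^2R)$.

Use the powers of (T1) in every copy. By (\ref{eq:grid}), a link of array $i$ receives interference $O(H^{-m}\log N_i)=O(1)$ from the other copies in its array. Each array has total power $O(R^m)$, so the other arrays add $O(kH^{-m})=O(1)$. All signals are at least $1$, so the set is nearly feasible.

By (T2), the total weight is $\Omega(kq)$. Let $X$ be $\phi$-feasible. Again by (T2), it has weight $O(1)$ in each array. Call array $i$ \emph{heavy} if $X$ has weight at least $1/H$ in it. By (T3), the new weights satisfy $\omega_v\le2^{O(q)}(\ell_v/R)^m$. So the links of $X$ in a heavy array $i$ have
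\[ \sum_v\phi(\ell_v)\ \ge\ 2^{-a_i-1}\sum_v\ell_v^m\ \ge\ 2^{-a_i-O(q)}R^m/H. \]
Since $H\le2^{2mq}$ and the diameter is $O(H^2R)$, they cause interference at least $2^{-a_i-O(q)}$ at every receiver of every other array. A link of a higher level has signal at most $2^{-a_i-Cq}$. For large $C$, it therefore cannot belong to $X$. Thus at most one array is heavy, and $X$ has weight at most $O(1)+k/H=O(1)$.
\end{proof}

\subsection{The Lower Bound}

\begin{theorem}\label{thm:lower}
Let $\alpha=m$ and $h=\min\{\log n,\log\Delta\}$. For every $\phi$, $n$ and $\Delta$, there is a feasible weighted set of at most $n$ links, with lengths in $[1,\Delta]$, whose gap is
\begin{enumerate}
\item[(a)] $\Omega(\sqrt h+\log\log n)$ in general;
\item[(b)] $\Omega(\sqrt{h\log h}+\log\log n)$ if $\phi$ is sub-linear.
\end{enumerate}
These are lower bounds on $\rho_\phi(n,\Delta)$ and on the worst-case ratio for weighted capacity.
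\end{theorem}
\begin{proof}
The last sentence holds because a set of gap $T$ needs at least $T$ slots under $\phi$. It suffices to find nearly feasible sets. Let $T$ be the supremum of their gaps, subject to the bounds on size and lengths. Lemma \ref{lem:tile}, with $x=0$ and $q=\Theta(\log\log n)$, gives $T=\Omega(\log\log n)$.

Let $H=\lfloor ch\rfloor$, where the constant $c>0$ is small enough that $16^H\le\Delta$ and the sets of $2^{O(H)}$ links below have size at most $n$. We may assume that $H$ is large, since $T\ge1$. We consider $g$ on $\{1,\ldots,H\}$. Let $K$ be the number of levels it takes there.

\smallskip
(a) The chain on all integers of one level satisfies (\ref{eq:chain}). So each level occurs at most $T$ times, and $H\le KT$.

Let $q=\lfloor(\lg H)/m\rfloor$. Lemma \ref{lem:tile} gives a tile of order $q$ and side $2^{O(H)}$ at each of the $K$ levels. Taking every $Cq$-th level in sorted order leaves at least $K/(Cq)$ tiles to which Lemma \ref{lem:array} applies. Hence
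\begin{equation}\label{eq:K}
K\le C'T
\end{equation}
for a constant $C'$. It follows that $H\le C'T^2$.

\smallskip
(b) Now $g$ is non-decreasing. We may assume $T\le H^{0.6}$. The plan is to find a long interval on which $g$ has slope $O(T/H)$, and to run a chain through many levels of it.

Let $q=\lceil H/(2C'T)\rceil$, so $q\ge H^{0.3}$. Call a level \emph{popular} if it occurs at least $q$ times. By (\ref{eq:K}), the popular levels account for at least $H/2$ integers. Each level occupies consecutive integers, so each popular level has a chain tile of order $q$ and side $2^{O(H)}$.

Scan the popular levels upwards. Select the first, and then each one that exceeds the last selected level by at least $Cq$. If $k$ levels are selected, Lemma \ref{lem:array} gives $kq=O(T)$. Every popular level lies in $[a,a+Cq)$ for some selected $a$. So the preimage of one of these ranges is an interval $I$ of at least $H/(2k)=\Omega(qH/T)$ integers. Choose $\eta=\Theta(T/H)$ with $\eta|I|\ge Cq$. Then $\eta\le1/4$, and $g$ rises by less than $\eta|I|$ on $I$.

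Let $x_0\in I$ maximize $g(x)-2\eta x$. Comparison with the left end of $I$ shows that $x_0-\min I<|I|/2$. Therefore
\[ 0\le g(x_0+y)-g(x_0)\le2\eta y\qquad\text{for integers }0\le y\le|I|/2-1. \]
Put $y_1=\lceil1/\eta\rceil$ and $y_i=\lceil(1+4\eta)y_{i-1}\rceil$, for as long as these stay in this range. For $i'<i$,
\[ g(x_0+y_i)-g(x_0+y_{i'})\le2\eta y_i\le y_i-y_{i-1}. \]
So the chain on the integers $x_0+y_i$ satisfies (\ref{eq:chain}). Since $y_i\le(1+5\eta)y_{i-1}$ and $\eta|I|\ge H^{0.3}$, it has $\Omega(\eta^{-1}\log H)$ links. Thus $T=\Omega((H/T)\log H)$, which proves (b).
\end{proof}

Together with Theorem \ref{thm:upper}, this gives the following.

\begin{corollary}
Let $\alpha=m$ and $\log\log\Delta\le\sqrt{\log n}$. The least price of a sub-linear assignment is $\Theta(\sqrt{h\log h}+\log\log n)$. In particular, it is $\Theta(\sqrt{\log n\log\log n})$ when $\Delta=n^{\Theta(1)}$, and $\Theta(\log\log n)$ when $\Delta=O(1)$.
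\end{corollary}

\begin{remark}[Fixed exponents]\rm
The exponent in Proposition \ref{prop:eps} has to be tuned. Let $\phi(\ell)=\ell^p$ for a fixed $p$. If $p=\alpha$, then $K=1$. Otherwise $K=\Omega(H)$, with a constant depending on $p$. In both cases the inequalities $H\le KT$ and (\ref{eq:K}) give price $\Omega(h)$. This includes mean power; compare the negative results of \cite{HTb}.
\end{remark}

\begin{remark}[Bidirectional links]\rm
Theorems \ref{thm:upper} and \ref{thm:lower} remain true if $d_{wv}$ is the least distance between an endpoint of $w$ and an endpoint of $v$. Feasibility in that model implies feasibility in ours, with the same powers. Conversely, each upper bound on affectance that we derived used a lower bound valid for all four endpoint distances. The proof of Lemma \ref{lem:strength} is unchanged.
\end{remark}

\begin{remark}[Barely fading metrics]\rm
Let $m<\alpha\le m+1$, and fix $\beta\ge3^{m+1}$. In the instances that prove $T=\Omega(\sqrt H)$, all lengths and endpoint distances lie in $[1,2^{O(H)}]$. If $H\le1/(\alpha-m)$, then changing the exponent from $m$ to $\alpha$ changes each affectance by at most a constant factor. By Lemma \ref{lem:strength}, every oblivious assignment has price $\Omega(\sqrt{\min\{h,1/(\alpha-m)\}})$. Hence the constant in any $O(\log\log\Delta)$ bound for fading metrics must tend to infinity as $\alpha$ approaches $m$.
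\end{remark}

\section{Conclusions}

At the free-space exponent, the factor $\log n$ in the bound of \cite{H} can be lowered to about its square root, and no further. Two questions remain. Can an assignment that is not sub-linear save part of the factor $\sqrt{\log\log n}$ between our two lower bounds? And does the upper bound, whose zones use Euclidean coordinates, extend to all doubling metrics of dimension $\alpha$?

\end{document}
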